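# LARGE CONVERGENCE BALLS FOR NEWTON'S METHOD IN NILPOTENT LIE GROUPS: THE SHARP WORST-CASE EXPONENT FOR EACH STEP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $N$ be a connected, simply connected nilpotent Lie group of step $s$ with Lie algebra $\mathscr N$. We study the optimal convergence radius $R_N(L)$ of Newton's method for mappings $f:N\to\mathscr N$ that satisfy the radius Lipschitz condition with constant $L$ in exponential coordinates at a simple zero. For $s\le2$, this radius is $2/(3L)$. For $s\ge3$, no radius of order $1/L$ is valid as $L\to0$. On every group of step three or four, $R_N(L)$ has exact order $L^{-(4+\sqrt{41})/25}$. For each higher step, we find the best exponent valid for all groups of that step. It is an explicit quadratic irrational, attained by the free nilpotent and the unitriangular groups. On a suitable group, it is also attained by quadratic mappings.

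**Keywords.** Convergence radius; Lipschitz condition; Lower bound; Newton's method; Nilpotent Lie group.

## 1. Introduction

Equations on Lie groups occur in eigenvalue problems and in the implicit integration of differential equations. Mahony [1] and Owren and Welfert [2] introduced versions of Newton's method that move along one-parameter subgroups. Their geometry was studied by Mahony and Manton [3], and Manton [4] observed that the coordinates in which a Newton step is taken can affect the domain of attraction.

In Banach spaces, the optimal convergence radius under a Lipschitz condition with constant $L$ is $2/(3L)$; see Traub and Woźniakowski [5] and, for the radius Lipschitz condition, Wang [6]. For a mapping $f$ from a Lie group to its Lie algebra, Wang and Li [7] obtained the radius $1/(4L)$, and Li, Wang and Dedieu [8] obtained $0.0808\ldots/\gamma$ under the $\gamma$-condition. Refinements were given by Argyros and Hilout [9]. Dali, Li and Wang [10] treated the Heisenberg group. Dali and Guediri [11] treated all simply connected two-step nilpotent groups, using the vanishing of double brackets to show that the error decreases at each step.

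This paper asks how large the balls in [11] can become, and whether two steps is a real boundary. The hypotheses of [11] concern the left-trivialized differential of $f$. On a fixed nonabelian group, their constants cannot be small, even for $f=\log$, where Newton's method terminates in one step from every point. The resulting radii are therefore bounded independently of $f$ (Proposition 3.1). To reach large balls, we impose the radius Lipschitz condition in exponential coordinates instead. The two conditions coincide on abelian groups.

Let $R_N(L)$ be the optimal radius under this condition, for a connected, simply connected nilpotent group $N$ of step $s$. If $s\le2$, the iteration is the classical one in exponential coordinates, and $R_N(L)=2/(3L)$. Our main results concern $s\ge3$. Let $d$ be the largest odd integer not exceeding $s$, and put

$$\rho_d=\frac{(d-1)\sqrt{d^2+8d+8}-d^2+6d-1}{(2d-1)(3d+1)}. \tag{1.1}$$

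Thus

$$\rho_3=\frac{4+\sqrt{41}}{25}=0.4161\ldots,\qquad \rho_5=\frac{1+\sqrt{73}}{36}=0.2651\ldots,\qquad \rho_d\sim\frac3{2d}.$$

We prove that $R_N(L)\ge cL^{-\rho_d}$ for $0<L\le1$. We also prove that $R_N(L)\le CL^{-\rho_d}$ for small $L$ whenever $(\operatorname{ad}X)^{d-1}\neq0$ for some $X\in\mathscr N$. This last condition is automatic in steps three and four, and it holds for some group of every higher step. The counterexamples are diffeomorphisms $N\to\mathscr N$ whose Newton sequences fall into a cycle. For groups of step at least five that fail the condition, we obtain upper and lower bounds but do not determine the exponent.

In Section 2, we express a Newton step on the group through the classical step and estimate the difference. Section 3 contains the convergence theorem and the matching counterexamples. Section 4 applies them to the optimal radius, to analytic mappings and to approximate zeros.

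## 2. Preliminaries

Throughout, $N$ is a connected, simply connected nilpotent Lie group with identity $e$, and its Lie algebra $\mathscr N\ne\{0\}$ carries an arbitrary norm. Put $\mathscr N_1=\mathscr N$ and $\mathscr N_{j+1}=[\mathscr N,\mathscr N_j]$. Then $[\mathscr N_i,\mathscr N_j]\subset\mathscr N_{i+j}$, and the step is the largest $s$ with $\mathscr N_s\ne\{0\}$.

We use the following standard facts [12]. The mapping $\exp:\mathscr N\to N$ is a diffeomorphism, with inverse $\log$, and $\log(\exp U\exp V)$ is a Lie polynomial in $U,V$. The operator

$$J_U=\frac{1-e^{-\operatorname{ad}U}}{\operatorname{ad}U}=I-\frac12\operatorname{ad}U+\cdots$$

is invertible, $J_UU=U$, $J_{-U}=e^{\operatorname{ad}U}J_U$, and

$$\exp(U+tW)=\exp U\,\exp\big(tJ_UW+O(t^2)\big)=\exp\big(tJ_{-U}W+O(t^2)\big)\exp U. \tag{2.1}$$

Define

$$\Phi(U,E)=\log\big(\exp U\,\exp J_U(E-U)\big),\qquad U,E\in\mathscr N.$$

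We also need the series

$$S(\xi)=\frac{2\cosh\xi-2}{\xi^2}=\sum_{i\ge0}\sigma_i\xi^{2i},\qquad Q(\xi)=\frac{\xi}{e^\xi-1}-1+\frac\xi2=\sum_{i\ge1}q_i\xi^{2i}.$$

Here $\sigma_i=2/(2i+2)!$ and $q_i=B_{2i}/(2i)!$, where the $B_{2i}$ are the Bernoulli numbers. None of these coefficients is zero.

**Lemma 2.1.** *There are Lie polynomials $\Phi_{i,j}$, homogeneous of degree $i$ in $U$ and $j$ in $E$, such that*

$$\Phi(U,E)=E+\sum_{i,j\ge1,\ i+j\ \mathrm{odd}}\Phi_{i,j}(U,E). \tag{2.2}$$

*The part of $\Phi$ of degree one in $E$ is $S(\operatorname{ad}U)E$, and the part of degree one in $U$ is $Q(\operatorname{ad}E)U$.*

*Proof.* Clearly $\Phi$ is a Lie polynomial with $\Phi(0,E)=E$ and $\Phi(U,0)=0$. For $W=E-U$, the identity $J_{-U}=e^{\operatorname{ad}U}J_U$ gives

$$\exp(-U)\exp(-J_{-U}W)=\exp(-J_UW)\exp(-U).$$

Hence $\Phi(-U,-E)=-\Phi(U,E)$, which proves (2.2). By (2.1),

$$\Phi(U,tE)=\log\big(\exp U\exp(-U+tJ_UE)\big)=tJ_{-U}J_UE+O(t^2),$$

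and $J_{-U}J_U=S(\operatorname{ad}U)$. Finally, $J_{tU}(E-tU)=E-tU+\frac t2[E,U]+O(t^2)$. Using (2.1) again, we get

$$\Phi(tU,E)=E+t\Big(J_{-E}^{-1}-I+\frac12\operatorname{ad}E\Big)U+O(t^2)=E+tQ(\operatorname{ad}E)U+O(t^2).\qquad\square$$

In particular, $\Phi(U,E)=E$ in step at most two. This reflects the classical fact that the torsion-free Cartan–Schouten connection is flat when double brackets vanish; see [3] for its role in Newton's method.

For the rest of this section, suppose that $d\ge3$ is odd and $\mathscr N_{d+2}=\{0\}$. For $j=1,3,\dots,d$, choose $\mathscr V_j$ with $\mathscr N_j=\mathscr V_j\oplus\mathscr N_{j+2}$, and write $U=\sum_j U^{(j)}$ with $U^{(j)}\in\mathscr V_j$. Following the usual weighting of the central series (see, e.g., [13]), set

$$\|U\|_a=\max_j a^{1-j}\|U^{(j)}\|,\qquad a\ge1.$$

For $a,b\ge1$, with $C$ independent of $a$, we have

$$\|U\|_a\le C\|U\|,\qquad \|U\|\le Ca^{d-1}\|U\|_a,\qquad \|U\|_b\le\max\{1,a/b\}^{d-1}\|U\|_a. \tag{2.3}$$

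**Lemma 2.2.** *If $n$ is odd and $W$ is an iterated bracket of $W_1,\dots,W_n$, then*

$$\|W\|_a\le Ca^{1-n}\|W_1\|_a\cdots\|W_n\|_a. \tag{2.4}$$

*If $\|U\|_a,\|E\|_a\le Ma$, then*

$$\|\Phi(U,E)-E\|_a\le Ca^{-2}\|U\|_a\|E\|_a\big(\|U\|_a+\|E\|_a\big), \tag{2.5}$$

$$\|\Phi(U,E)-S(\operatorname{ad}U)E\|_a\le Ca^{-2}\|U\|_a\|E\|_a^2, \tag{2.6}$$

$$\|\Phi(U,E)-E-Q(\operatorname{ad}E)U\|_a\le Ca^{-2}\|U\|_a^2\|E\|_a. \tag{2.7}$$

*The constants may depend on $M$, but not on $a\ge1$.*

*Proof.* By multilinearity, we may assume that $W_i\in\mathscr V_{j_i}$. Then $j=\sum j_i$ is odd and $W\in\mathscr N_j$, so

$$\|W\|_a\le Ca^{1-j}\|W\|\le Ca^{1-j}\prod_i a^{j_i-1}\|W_i\|_a.$$

This is (2.4). Consequently, $\|\Phi_{i,j}(U,E)\|_a\le Ca^{1-i-j}\|U\|_a^i\|E\|_a^j$. Summing over all the terms $\Phi_{i,j}$ in (2.2) gives (2.5). Summing over those with $j\ge2$ gives (2.6), and summing over those with $i\ge2$ gives (2.7). $\square$

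## 3. Newton's Method and Its Convergence Radius

Let $f:N\to\mathscr N$ be a $C^1$-mapping, and put $\mathrm df_x(V)=\frac{\mathrm d}{\mathrm dt}f(x\exp tV)|_{t=0}$. The iteration of [2, 11] is

$$x_{n+1}=x_n\exp\big(-\mathrm df_{x_n}^{-1}f(x_n)\big),\qquad n=0,1,\dots. \tag{3.1}$$

We always assume that $f(x^*)=0$ and that $\mathrm df_{x^*}$ is invertible. Write $C_r(x^*)=\{x^*\exp U:\|U\|<r\}$ and

$$F(U)=\mathrm df_{x^*}^{-1}f(x^*\exp U).$$

Then $F(0)=0$, $F'(0)=I$, and, by (2.1),

$$F'(U)=\mathrm df_{x^*}^{-1}\,\mathrm df_{x^*\exp U}\,J_U. \tag{3.2}$$

We first record the restriction hidden in the center Lipschitz condition of [11], the weakest of the conditions used there. It is an integrated form of the Maurer–Cartan equation.

**Proposition 3.1.** *Let $\kappa=\max\{\|[X,Y]\|:\|X\|=\|Y\|=1\}$ be positive. Suppose that $\omega$ is nonnegative and nondecreasing, and that*

$$\|\mathrm df_{x^*}^{-1}\mathrm df_{x^*\exp U}-I\|\le\int_0^{\|U\|}\omega(t)\,\mathrm dt$$

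*for small $U$. Then $\omega(0+)\ge\kappa/4$. In particular, $\int_0^r\omega(t)\,\mathrm dt\le1$ implies $r\le4/\kappa$.*

*Proof.* For unit vectors $X,Y$, let $u(\tau)=\varepsilon(X\cos\tau+Y\sin\tau)$. Then $[u,u']=\varepsilon^2[X,Y]$ and $\|u\|,\|u'\|\le\sqrt2\varepsilon$. We have

$$\int_0^{2\pi}F'(u)u'\,\mathrm d\tau=0,\qquad \int_0^{2\pi}J_uu'\,\mathrm d\tau=-\pi\varepsilon^2[X,Y]+O(\varepsilon^3).$$

By (3.2), the difference of these integrals has norm at most $4\pi\varepsilon^2\omega(\sqrt2\varepsilon)(1+O(\varepsilon))$. Divide by $\pi\varepsilon^2$ and let $\varepsilon\to0$. $\square$

The convergence radii in [11], and those quoted above from [7, 8], satisfy $\int_0^r\omega\le1$. They therefore never exceed $4/\kappa$. In the next condition, the constant can be arbitrarily small.

**Definition 3.1.** Let $L>0$. We say that $f$ satisfies the *radius Lipschitz condition with constant $L$ in exponential coordinates* if

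$$\|F'(U)-F'(\tau U)\|\le L(1-\tau)\|U\|\qquad\text{for }\|U\|<1/L,\ \tau\in[0,1]. \tag{3.3}$$

The *optimal radius* $R_N(L)$ is the supremum of those $r$ for which (3.1) is well defined and converges to $x^*$ for every such $f$ and every $x_0\in C_r(x^*)$.

**Lemma 3.1.** *Let $x_n=x^*\exp U_n$. Then $x_{n+1}$ is defined if and only if $F'(U_n)$ is invertible. In that case, $x_{n+1}=x^*\exp U_{n+1}$, where*

$$U_{n+1}=\Phi(U_n,E_n),\qquad E_n=U_n-F'(U_n)^{-1}F(U_n). \tag{3.4}$$

*If (3.3) holds and $\|U_n\|<1/L$, then $x_{n+1}$ is defined and*

$$\|E_n\|\le\frac{L\|U_n\|^2}{2(1-L\|U_n\|)}. \tag{3.5}$$

*Proof.* The first assertion follows from (3.2), which also gives $-\mathrm df_{x_n}^{-1}f(x_n)=J_{U_n}(E_n-U_n)$, and hence (3.4). The last assertion is the classical estimate [5, 6]. Indeed, $\|F'(U_n)-I\|\le L\|U_n\|<1$ and

$$F'(U_n)E_n=\int_0^1\big(F'(U_n)-F'(\tau U_n)\big)U_n\,\mathrm d\tau.\qquad\square$$

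Both main theorems rest on the same scalar sequences. For odd $d\ge3$, let

$$\mu=d+4-\sqrt{d^2+8d+8},\qquad p=d-1-\frac\mu2.$$

Then $\mu^2-(2d+8)\mu+8=0$ and $0<\mu<1<p$. Rationalizing the denominator shows that (1.1) can be written as

$$\rho_d=\frac{p+2d}{(2d-1)(p+2)}. \tag{3.6}$$

Given $0<\delta\le1$, put

$$\Lambda=\delta^{-1/(2d-1)},\qquad t_0=\Lambda^{2(d-1)/(p+2)},\qquad t_{k+1}=t_k^\mu,$$

$$a_k=\Lambda t_k,\qquad b_k=\Lambda t_k^{-p},\qquad z_k=\Lambda^dt_k^{-p/2}.$$

In what follows, $a_k$ measures the weighted size of $U_{2k}$, $z_k$ its norm, and $b_k$ the norm of $E_{2k}$.

**Lemma 3.2.** *We have $a_0=z_0=\delta^{-\rho_d}$. For every $k\ge0$,*

$$b_k=\delta z_k^2,\qquad a_{k+1}=\delta\big(b_ka_k^{d-1}\big)^2,\qquad z_{k+1}=b_ka_{k+1}^2a_k^{d-3}, \tag{3.7}$$

$$b_k\le\Lambda\le a_{k+1}\le a_k\le z_k\le b_ka_k^{d-1}\le\frac1{\delta t_0},\qquad b_k\Big(\frac{a_k}{a_{k+1}}\Big)^{d-3}\le a_{k+1}. \tag{3.8}$$

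*Proof.* The first assertion follows from $t_0^{1+p/2}=\Lambda^{d-1}$ and (3.6). The first two identities in (3.7) follow from $\delta\Lambda^{2d}=\Lambda$ and $b_ka_k^{d-1}=\Lambda^dt_k^{\mu/2}$. The third amounts to $d-3-p+2\mu=-p\mu/2$, which is the quadratic equation for $\mu$.

For (3.8), note that $1\le t_{k+1}\le t_k$. Hence $a_k\le a_0=z_0\le z_k\le\Lambda^d$, and

$$\delta\Lambda^dt_k^{\mu/2}\le t_0^{-1+(\mu-p)/2}\le t_0^{-1}.$$

The last inequality in (3.8) holds because $(1-\mu)(d-3)\le p$. $\square$

Our first main result gives the convergence ball.

**Theorem 3.1.** *Let $d\ge3$ be odd and $\mathscr N_{d+2}=\{0\}$. There is $c>0$, depending only on $d$ and the normed Lie algebra, with the following property. If $0<L\le1$, $f$ satisfies (3.3), and*

$$\|\log(x^{*-1}x_0)\|\le cL^{-\rho_d},$$

*then the sequence (3.1) is well defined and converges quadratically to $x^*$.*

*Proof.* Use Lemma 3.2 with $\delta=L$. All constants below, and the required smallness of $\theta$, are independent of $L$, $f$ and $k$. By (3.5), $\|E_n\|\le L\|U_n\|^2$ whenever $\|U_n\|\le1/(2L)$.

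Suppose that $U_{2k}$ exists and that, for a sufficiently small $\theta>0$,

$$\|U_{2k}\|_{a_k}\le a_k,\qquad \|U_{2k}\|\le\theta z_k. \tag{3.9}$$

By (3.8), $\|U_{2k}\|\le1/(2L)$. Thus $U_{2k+1}$ exists, and $\|E_{2k}\|\le\theta^2b_k$ by (3.7). From (2.3) and (2.5), we obtain

$$\|U_{2k+1}\|_{a_k}\le C\theta^2b_k,\qquad \|U_{2k+1}\|\le C\theta^2b_ka_k^{d-1}\le\frac{C\theta^2}L. \tag{3.10}$$

Therefore $U_{2k+2}$ exists, and $\|E_{2k+1}\|\le C\theta^4a_{k+1}$ by (3.7).

For small $\theta$, both $\|U_{2k+1}\|_{a_k}$ and $\|E_{2k+1}\|_{a_k}$ are at most $a_{k+1}\le a_k$. Hence (2.5) and (3.10) give

$$\|U_{2k+2}-E_{2k+1}\|_{a_k}\le C\theta^2b_ka_{k+1}^2a_k^{-2}.$$

By (2.3), (3.7) and (3.8), it follows that

$$\|U_{2k+2}\|_{a_{k+1}}\le C\theta^4a_{k+1}+C\theta^2b_k(a_k/a_{k+1})^{d-3}\le a_{k+1}$$

and

$$\|U_{2k+2}\|\le C\theta^4a_{k+1}+C\theta^2b_ka_{k+1}^2a_k^{d-3}\le C\theta^2z_{k+1}\le\frac\theta2z_{k+1}.$$

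So (3.9) holds with $k+1$ and $\theta/2$ in place of $k$ and $\theta$.

Since $a_0=z_0=L^{-\rho_d}$, condition (3.9) holds for $k=0$ with $\theta=c$, provided $c$ is small. By induction, it holds for every $k$ with $\theta=2^{-k}c$. Together with (3.8) and (3.10), this proves that $U_n\to0$. Finally, (2.5) with $a=1$ gives $\|U_{n+1}\|\le C\|E_n\|\le CL\|U_n\|^2$ for large $n$. $\square$

The second main result shows that the exponent cannot be increased.

**Theorem 3.2.** *Let $d\ge3$ be odd, and suppose that $(\operatorname{ad}X)^{d-1}Y\notin\mathscr N_{d+2}$ for some $X,Y\in\mathscr N$. There are $C,L_0>0$ such that, for each $0<L\le L_0$, one can find a smooth diffeomorphism $F$ of $\mathscr N$ and a point $x_0\in N$ with the following properties.*

1. *$F$ is the identity near $0$, and $\|F'-I\|\le\frac12$ and $\|F''\|\le L$ on all of $\mathscr N$.*
2. *$\|\log x_0\|\le CL^{-\rho_d}$.*
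3. *For $f=F\circ\log$, the sequence (3.1) is well defined, never reaches the unique zero $e$, and satisfies $x_{n+4}=x_n$ for all large $n$.*

*In particular, $R_N(L)\le CL^{-\rho_d}$.*

*Proof.* We prescribe the vectors $E_n$, alternately parallel to $Y$ and $X$. We then show that one linear functional separates the resulting points $U_n$ well enough to interpolate a mapping $F$.

In Steps 1–3, assume that $\mathscr N_{d+2}=\{0\}$. Write $d=2m+1$, $A=\operatorname{ad}X$ and $Z=A^{2m}Y\ne0$. Then $A^{2i}Y=0$ for $i>m$.

The vectors $X,Y,A^2Y,\dots,A^{2m}Y$ are linearly independent. Indeed, the nonzero vectors $A^jY$ are independent because $A$ is nilpotent. If $X=\sum c_iA^{2i}Y$, applying $A$ gives $c_0=0$. Then $X\in\mathscr N_3$, so $Z\in\mathscr N_{3d-2}=\{0\}$, a contradiction. We may therefore fix a linear functional $\ell$ with

$$\ell(Z)=1,\qquad \ell(X)=\ell(A^{2i}Y)=0\quad(0\le i<m).$$

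We choose a large $\lambda$ and put $T=\lambda^{2(d+1)/(\mu(1-\mu))}$. We then choose a small $\varepsilon>0$, and finally let $\delta\to0$.

*Step 1. The coefficients.* Take the sequences of Lemma 3.2, with $\delta$ so small that $t_1\ge T$. Let $K$ be the last index with $t_K\ge T$, so that $t_K<T^{1/\mu}$. Define

$$(\alpha_k,\beta_k)=(a_k,\varepsilon b_k)\quad(k\le K),\qquad (\alpha_{K+1},\beta_{K+1})=\lambda(\alpha_K,\beta_K),$$

and $(\alpha_{k+2},\beta_{k+2})=(\alpha_k,\beta_k)$ for $k\ge K$. For every $k$,

$$\alpha_k\ge\Lambda,\qquad \beta_k\le\lambda\varepsilon\Lambda, \tag{3.11}$$

and either $\alpha_{k+1}\le\alpha_k/\lambda$ or $\alpha_{k+1}=\lambda\alpha_k$. Put

$$E_{2k}=\beta_kY,\qquad E_{2k+1}=\alpha_{k+1}X,$$

$$w_0=\varepsilon z_0,\qquad w_{2k+1}=\sigma_m\beta_k\alpha_k^{d-1},\qquad w_{2k+2}=\beta_k\sum_{i=1}^mq_i\sigma_{m-i}\alpha_{k+1}^{2i}\alpha_k^{2m-2i}.$$

For $n\ge2K+1$, we have $E_{n+4}=E_n$ and $w_{n+4}=w_n$.

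For large $\lambda$, the last sum is dominated by its term $i=1$ if $\alpha_{k+1}\le\alpha_k/\lambda$, and by its term $i=m$ if $\alpha_{k+1}=\lambda\alpha_k$. Hence there is $C_d\ge1$, depending only on $d$, such that

$$|w_{2k+2}|\ge C_d^{-1}\beta_k\alpha_{k+1}^2\alpha_k^{d-3}\qquad(k\ge0) \tag{3.12}$$

and, by (3.7),

$$C_d^{-1}v_n\le\frac{|w_n|}{\varepsilon\Lambda^d}\le C_dv_n\qquad(0\le n\le2K+4). \tag{3.13}$$

Here $v_{2k}=t_k^{-p/2}$ and $v_{2k+1}=t_k^{\mu/2}$ for $k\le K$, while

$$(v_{2K+2},v_{2K+3},v_{2K+4})=(\lambda^{d-1},\lambda^d,\lambda^{d-2})\,t_K^{\mu/2}.$$

For $1\le k\le K$, we have $t_{k-1}/t_k\ge T^{1-\mu}$. By the choice of $T$, each entry of the list

$$v_0,v_2,\dots,v_{2K},\quad v_{2K+1},v_{2K+4},v_{2K+2},v_{2K+3},\quad v_{2K-1},\dots,v_3,v_1$$

is at least $\lambda$ times the preceding one. Fix a large $\lambda>16C_d^2$. Then the intervals

$$\big[\,|w_n|/4,\ 4|w_n|\,\big],\qquad 0\le n\le2K+4, \tag{3.14}$$

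are pairwise disjoint.

*Step 2. The orbit.* Define $U_0=\alpha_0X+w_0Z$ and $U_{n+1}=\Phi(U_n,E_n)$. In this step, constants may depend on $\lambda$, but not on $\varepsilon$, $\delta$ or $k$. We claim that, for small $\varepsilon$,

$$\|U_{2k}-\alpha_kX\|_{\alpha_k}\le\sqrt\varepsilon\,\alpha_k\qquad(k\ge0). \tag{3.15}$$

This holds for $k=0$, because $w_0=\varepsilon\alpha_0$. Assume it for some $k$, and write $a=\alpha_k$ and $\eta=\alpha_{k+1}/\alpha_k\le\lambda$. By (2.4) and multilinearity,

$$\|S(aA)Y\|_a\le C,\qquad \|S(\operatorname{ad}U_{2k})Y-S(aA)Y\|_a\le C\sqrt\varepsilon.$$

The remainder in (2.6) is at most $C\beta_k^2/a\le C\varepsilon\beta_k$, by (3.11). Thus

$$\|U_{2k+1}-\beta_kS(aA)Y\|_a\le C\sqrt\varepsilon\,\beta_k. \tag{3.16}$$

In particular, $\|U_{2k+1}\|_a\le C\beta_k$.

Next, (2.4) gives $\|Q(\alpha_{k+1}A)W\|_a\le C\eta^2\|W\|_a$ for every $W$. The remainder in (2.7) is at most $Ca^{-2}\beta_k^2\alpha_{k+1}\le C\varepsilon\beta_k\eta^2$. Hence

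$$\|U_{2k+2}-\alpha_{k+1}X-\beta_kQ(\alpha_{k+1}A)S(aA)Y\|_a\le C\sqrt\varepsilon\,\beta_k\eta^2. \tag{3.17}$$

It follows from (2.3) that

$$\|U_{2k+2}-\alpha_{k+1}X\|_{\alpha_{k+1}}\le C\beta_k\eta^2\max\{1,\eta^{-1}\}^{d-1}\le C\varepsilon\alpha_{k+1}.$$

For $k<K$, the last inequality follows from (3.8). For $k\ge K$, it follows from (3.11) and $\eta=\lambda^{\pm1}$. This proves (3.15) for $k+1$ when $\varepsilon$ is small.

Now apply $\ell$ in (3.16) and (3.17). The approximating vectors are sent to $w_{2k+1}$ and $w_{2k+2}$, and $|\ell(W)|\le Ca^{d-1}\|W\|_a$. In view of (3.12), we get $|\ell(U_n)-w_n|\le C\sqrt\varepsilon\,|w_n|$. Also $\ell(U_0)=w_0$. Fix $\varepsilon$ so small that

$$\frac12<\frac{\ell(U_n)}{w_n}<2\qquad(n\ge0). \tag{3.18}$$

*Step 3. The mapping.* From now on, constants may also depend on $\varepsilon$, but not on $\delta$. Take a smooth function $\chi$ supported in $(1/4,4)$ and equal to $1$ on $[1/2,2]$. Set

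$$H(U)=\sum_{n=0}^{2K+4}\chi\Big(\frac{\ell(U)}{w_n}\Big)E_n.$$

The summands have disjoint supports by (3.14), and $H$ vanishes near $0$. By (3.18) and periodicity, $H$ equals $E_n$ on a neighborhood of $U_n$ for every $n\ge0$.

We have $\|E_n\|\le C\delta w_n^2$. For $n\le2K$, this follows from (3.7) and (3.13). For the remaining four indices, it follows from $\|E_n\|\le C\Lambda$ and $|w_n|\ge\Lambda^d/C$. Moreover, $|w_n|\le C/(\delta t_0)$ by (3.8) and (3.13). Therefore

$$\|H''\|\le C\delta,\qquad \|H'\|\le C/t_0,\qquad \|U_0\|\le C\delta^{-\rho_d}. \tag{3.19}$$

*Step 4. Conclusion.* For general $\mathscr N$, perform Steps 1–3 in $\mathscr N/\mathscr N_{d+2}$, and mark the resulting objects with a bar. Let $\pi$ be the quotient mapping and $\iota$ a linear right inverse. Put

$$H=\iota\circ\bar H\circ\pi,\qquad F=\mathrm{id}-H,\qquad U_0=\iota\bar U_0.$$

The bounds (3.19) persist. Take $\delta=L/C$ with $C$ large. Since $t_0\to\infty$ as $L\to0$, assertions 1 and 2 hold for small $L$, with $x_0=\exp U_0$. The bound $\|H'\|\le\frac12$ makes $F$ a diffeomorphism.

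If $\pi U_n=\bar U_n$, then $F'(U_n)=I$ and $F(U_n)=U_n-\iota\bar E_n$. Lemma 3.1 gives $U_{n+1}=\Phi(U_n,\iota\bar E_n)$, so $\pi U_{n+1}=\bar U_{n+1}$. Thus the Newton sequence is well defined, and it avoids $e$ by (3.18).

Finally, by (2.2), the class of $\Phi(U,E)$ modulo $\mathscr N_{j+2}$ depends only on $E$ and on the class of $U$ modulo $\mathscr N_j$. The sequence $(\bar E_n)$ is eventually $4$-periodic. Induction on $j=1,3,5,\dots$ shows that $(U_n)$ is eventually $4$-periodic modulo each $\mathscr N_j$. This proves assertion 3. $\square$

## 4. Applications

### 4.1. The optimal radius under the Lipschitz condition

**Corollary 4.1.** *If $N$ has step at most two, then $R_N(L)=2/(3L)$ for every $L>0$. If $N$ has step at least three, then $R_N(L)\le CL^{-(4+\sqrt{41})/25}$ for small $L$. Hence $\inf_{L>0}LR_N(L)>0$ if and only if $N$ has step at most two.*

*Proof.* In step at most two, $U_{n+1}=E_n$, and (3.5) gives convergence for $\|U_0\|<2/(3L)$. The classical example shows that this is optimal. Take a unit vector $X$ and a functional $\varphi$ with $\|\varphi\|=\varphi(X)=1$. Then $F(U)=U-\frac L2\varphi(U)|\varphi(U)|X$ satisfies (3.3) and has the Newton cycle $\pm\frac2{3L}X$.

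For the second assertion, we verify the hypothesis of Theorem 3.2 with $d=3$. Suppose that $[X,[X,Y]]\in\mathscr N_5$ for all $X,Y$. Then $[X,[Y,W]]$ is alternating modulo $\mathscr N_5$, and the Jacobi identity gives $3[X,[Y,W]]\in\mathscr N_5$. Thus $\mathscr N_3=\mathscr N_5$. By nilpotency, $\mathscr N_3=\{0\}$, so the step is at most two. $\square$

**Corollary 4.2.** *Let $N$ have step $s\ge3$, and let $d$ be the largest odd integer not exceeding $s$. If $(\operatorname{ad}X)^{d-1}\ne0$ for some $X$, then*

$$cL^{-\rho_d}\le R_N(L)\le CL^{-\rho_d}\qquad\text{for all small }L.$$

*This applies to every group of step three or four, to the unitriangular matrices of order $s+1$, and to the free nilpotent groups of step $s$ and rank at least two.*

*Proof.* Combine Theorems 3.1 and 3.2. For $s=3,4$, the hypothesis was verified in the preceding proof. In terms of matrix units, $X=e_{12}+\dots+e_{s-1,s}$ and $Y=e_{s,s+1}$ satisfy $(\operatorname{ad}X)^{s-1}Y=e_{1,s+1}\neq0$. The free nilpotent algebra maps onto the algebra generated by these two matrices, so it satisfies the hypothesis too. $\square$

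### 4.2. Analytic mappings

For analytic $f$, let

$$\gamma_{\exp}=\sup_{k\ge2}\Big\|\frac{F^{(k)}(0)}{k!}\Big\|^{1/(k-1)}$$

be Smale's invariant in exponential coordinates.

**Corollary 4.3.** *Let $d\ge3$ be odd and $\mathscr N_{d+2}=\{0\}$. There is $c>0$ such that, whenever $\gamma_{\exp}\le\gamma$ with $0<\gamma\le1/5$, the sequence (3.1) converges quadratically to $x^*$ from every point of $C_r(x^*)$, where $r=c\gamma^{-\rho_d}$.*

*Proof.* For $\|U\|<1/(5\gamma)$, the Taylor series gives $\|F''(U)\|\le2\gamma(1-\gamma\|U\|)^{-3}\le5\gamma$. Apply Theorem 3.1 with $L=5\gamma$. $\square$

The mappings in Theorem 3.2 are not analytic. The next example shows that analyticity does not improve the worst-case exponent.

**Theorem 4.1.** *For each odd $d\ge3$, there are a nilpotent Lie algebra $\mathscr N$ of step $d$, a homogeneous quadratic mapping $G:\mathscr N\to\mathscr N$ and a vector $W$ with the following properties. For $0<\delta\le1$, the mapping $F=\mathrm{id}+\delta G$ is a polynomial automorphism with $\gamma_{\exp}=\delta\|G''\|/2$. The classical Newton method for $F$ reaches $0$ in at most two steps from every point. However, the sequence (3.1) for $f=F\circ\log$, started at $\exp(2\delta^{-\rho_d}W)$, tends to infinity.*

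*Proof.* Write $d=2m+1$. Let $\mathscr P$ be the algebra of real polynomials in $\xi_0,\xi_1$ modulo the terms of degree at least $d$. Put

$$\mathscr A=\mathscr PY_0\oplus\mathscr PY_1,\qquad \mathscr N=\mathbb RX_0\oplus\mathbb RX_1\oplus\mathscr A.$$

Let $[X_0,X_1]=0$ and $[\mathscr A,\mathscr A]=0$, and let $\operatorname{ad}X_i$ act on $\mathscr A$ as multiplication by $\xi_i$. This is a Lie algebra of step $d$.

Subscripts of $X,Y,\xi,\varphi,\psi$ are read modulo $2$. Let $\varphi_i(U)$ be the coefficient of $\xi_i^{d-1}Y_i$ in $U$, divided by $\sigma_m$. Let $\psi_i(U)$ be the coefficient of $\xi_i^2\xi_{i-1}^{d-3}Y_{i-1}$, divided by $q_1\sigma_{m-1}$. Define

$$G(U)=\sum_{i=0}^1\big(\varphi_i(U)^2X_{i+1}+\psi_i(U)^2Y_i\big),\qquad W=X_0+q_1\sigma_{m-1}\xi_0^2\xi_1^{d-3}Y_1.$$

All four functionals vanish on the span of $X_0,X_1,Y_0,Y_1$. Hence $F^{-1}=\mathrm{id}-\delta G$ and $F'(U)^{-1}=I-\delta G'(U)$. Since $G'(U)U=2G(U)$, we get

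$$U-F'(U)^{-1}F(U)=\delta G(U).$$

As $G\circ G=0$, the classical method terminates in at most two steps.

Now start (3.1) at $U_0=rW$. Define $\alpha_0=\zeta_0=r$ and

$$\beta_k=\delta\zeta_k^2,\qquad \alpha_{k+1}=\delta\big(\beta_k\alpha_k^{d-1}\big)^2,\qquad \zeta_{k+1}=\beta_k\alpha_{k+1}^2\alpha_k^{d-3}. \tag{4.1}$$

We show by induction that $U_{2k}\in\alpha_kX_k+\xi_k^2\mathscr PY_{k-1}$ and $\psi_k(U_{2k})=\zeta_k$. This is clear for $k=0$. If it holds for $k$, the other three functionals vanish at $U_{2k}$, so $E_{2k}=\beta_kY_k$. Every bracket with two entries in $\mathscr A$ is zero. Lemma 2.1 therefore gives

$$U_{2k+1}=\beta_kS(\alpha_k\xi_k)Y_k.$$

At this point, $\varphi_k$ equals $\beta_k\alpha_k^{d-1}$ and the other three functionals vanish. Thus $E_{2k+1}=\alpha_{k+1}X_{k+1}$, and Lemma 2.1 gives

$$U_{2k+2}=\alpha_{k+1}X_{k+1}+\beta_kQ(\alpha_{k+1}\xi_{k+1})S(\alpha_k\xi_k)Y_k.$$

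This completes the induction.

The recurrences (4.1) and (3.7) are identical. For $r=2\delta^{-\rho_d}$, induction yields $\alpha_k\ge2^{2^k}a_k$, $\beta_k\ge2^{2^k}b_k$ and $\zeta_k\ge2^{2^k}z_k$. By (3.8), both $\psi_k(U_{2k})$ and $\varphi_k(U_{2k+1})$ tend to infinity. $\square$

**Remark 4.1.** In this example, $\varphi_0(U_1)=\delta r^{d+1}$. The first step therefore increases the error as soon as $r$ exceeds a constant times $\delta^{-1/d}$. On the other hand, (3.6) and $p<2(d-1)$ give $\rho_d>1/d$. So the radius in Theorem 3.1 cannot be reached by proving, as in [11], that the error decreases at every step.

### 4.3. Approximate zeros

In step two, the classical point estimates transfer without loss. Smale's $\gamma$-theorem [14, Chapter 8] states that, for an analytic mapping $F$ with $F(0)=0$ and $F'(0)=I$, the condition $\gamma_{\exp}\|U_0\|\le(3-\sqrt7)/2$ implies that the classical Newton iterates exist and satisfy $\|U_n\|\le2^{1-2^n}\|U_0\|$.

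The invariant used in [8, 11] is

$$\gamma(f,x^*)=\sup_{k\ge2}\Big\|\frac{\mathrm df_{x^*}^{-1}\mathrm d^kf_{x^*}}{k!}\Big\|^{1/(k-1)},$$

where $\mathrm d^kf$ is the $k$-linear mapping formed by iterated left-invariant derivatives.

**Corollary 4.4.** *Let $N$ have step at most two, and let $f$ be analytic. If*

$$\gamma(f,x^*)\,\|\log(x^{*-1}x_0)\|\le\frac{3-\sqrt7}2,$$

*then (3.1) is well defined and $\|\log(x^{*-1}x_n)\|\le2^{1-2^n}\|\log(x^{*-1}x_0)\|$ for all $n$.*

*Proof.* The multilinear mappings $F^{(k)}(0)$ and $\mathrm df_{x^*}^{-1}\mathrm d^kf_{x^*}$ agree on the diagonal, so the first is the symmetrization of the second. Hence $\gamma_{\exp}\le\gamma(f,x^*)$. Since $U_{n+1}=E_n$, Smale's theorem applies. $\square$

**Remark 4.2.** The radius in [11, (4.8)] is the smaller root $t$ of $2u^2-6u+1-\frac t2(1-u)$, where $u=\gamma t$. This expression is negative at $u=(3-\sqrt7)/2$. With $\gamma$ taken at the zero, Corollary 4.4 therefore gives a larger ball for every $\gamma>0$. Its proof gives a radius proportional to $1/\gamma_{\exp}$, and Theorem 4.1 shows that no such radius is valid on all three-step groups.
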